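\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\seeapp}{\begin{IEEEproof}See the Appendix.\end{IEEEproof}}

\begin{document}
\title{\LARGE H\"older Stability of the Energy Metric and Approximate Voronoi
Partitions in Smooth Steady Flows in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles in a current can share out tasks by the energy-based Voronoi partition,
in which a point belongs to the vehicle that reaches it with the least control
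energy, the travel time being free. In a general flow, nearly optimal trips can be
arbitrarily long, so a small error in the flow acts for an unlimited time. We prove
that its effect is nevertheless bounded by a power of the error. This holds for
steady $C^k$ flows that are constant outside a bounded region, with $k>1$ in the
plane and $k>2$ in space, and it needs no assumption on their dynamics. In the
plane, an error $\delta$ changes the energy between points of the region by
$O(\delta^{1-1/k})$, a limit $T$ on the travel time raises it by
$O(T^{-(k-1)/(k+1)})$, and both bounds are optimal in the worst case. In space we
obtain $O(\delta^{(1-2/k)/43})$ and show that no exponent above $1-2/k$ holds
uniformly. For $k=1$ in the plane and $k=2$ in space there is no uniform power
bound. Above these thresholds, a shortest-path computation on a grid assigns every
point of the region to a vehicle whose energy is within $\eta$ of the best, in a
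number of operations polynomial in $1/\eta$.
\end{abstract}

\section{Introduction}

A battery-powered vehicle in a river or an ocean spends much less energy if it lets
the current do part of the work. When several such vehicles serve tasks that can
wait, it is natural to give each task to the vehicle that can get there most
cheaply. Ru and Mart\'inez~\cite{RM} turned this rule into a Voronoi partition.
Their metric $J(p,q)$ is the least integral of the squared speed relative to the
water, over all trips from $p$ to $q$ of any duration. For a constant flow they
computed $J$ explicitly and bounded the cells from inside and outside. They left
open what happens in more general flows, and what happens when the travel time is
limited.

This paper takes up both questions for smooth steady flows. No formula is available
there, and the free travel time becomes the main difficulty. A vehicle can cross the
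closed streamlines of a gyre for almost no energy if it takes long enough, and in
three dimensions it can exploit chaotic orbits. An error of size $\delta$ in the
map of the current therefore acts over a time with no a priori bound, and
Gronwall's inequality does not control its effect. The same is true of a
discretization error. It is thus unclear whether the partition can be recovered from
measured data, realized by trips of reasonable duration, or computed with a
guarantee. The concern is real: we exhibit planar flows with Lipschitz constant at
most one in which an error $\delta$ changes $J$ by at least $c/\log^2(1/\delta)$.

Earlier work on vehicles in flows includes partitions for the minimum-time
metric~\cite{BT} and energy-optimal paths in piecewise constant flows~\cite{ZHZZ}.
Up to a factor, $J$ is also the Freidlin--Wentzell quasipotential~\cite{FW}, for
which there are practical solvers in two and three dimensions~\cite{Cam,YPC}, and it
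is the action potential of the Ma\~n\'e Lagrangian in weak KAM theory. The closest
results come from the latter subject. Following Mather~\cite{Ma03}, Fathi, Figalli
and Rifford~\cite[Thm.~1.6]{FFR} proved that every chain recurrent point lies on
long loops of arbitrarily small energy. They did so for $C^2$ fields on closed
surfaces, and for fields on closed three-manifolds that are either $C^{3,1}$, or
$C^2$ and nowhere zero. Bernard~\cite{Be} used their methods to prove semicontinuity
of the Aubry set; see~\cite{CW} for a recent account. These theorems give no rate.
Rates of long-time convergence are known when the Aubry set has a special form, such
as hyperbolic equilibria~\cite{IS} or a quasi-periodic torus~\cite{WY}. We know of
no earlier modulus of continuity for $J$ as a function of the flow, and no error
bound for computing it, that is free of assumptions on the dynamics.

Our results concern steady $C^k$ flows that are constant outside a cube, and points
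in that cube. i)~In the plane, for $k>1$, any error of size $\delta$ changes $J$ by
$O(\delta^{1-1/k})$, even if the error is discontinuous or depends on time. The
bound is $O(\delta)$ if all stagnation points are nondegenerate. ii)~In space, for
$k>2$, the change is $O(\delta^{(1-2/k)/43})$, with stagnation points allowed.
iii)~In these cases the time-limited metric converges to $J$ at a polynomial rate,
and an assignment that is optimal up to energy $\eta$ can be computed in time
polynomial in $1/\eta$. iv)~Over flows of bounded $C^k$ norm, the planar exponent
and both smoothness thresholds are optimal. The spatial exponent is determined only
up to the factor $43$.

From~\cite{Ma03,FFR} we take the idea that switching between two orbits at distance
$r$ costs $O(r^2)$, which leads to an argument of Morse--Sard type. From
Yomdin~\cite{Yo} we take the use of local polynomial approximation to make such
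arguments quantitative. The quadratic estimate alone is exactly borderline in both
dimensions. The new ingredients are an accounting of energy levels that applies to
arbitrary trips, a planar estimate that loses nothing across scales, and, in space,
a second cheap switching direction supplied by the linearized dynamics.

Section~\ref{sec:form} fixes the setting, and Section~\ref{sec:main} states the main
estimates. Section~\ref{sec:cells} applies them to Voronoi cells and
Section~\ref{sec:alg} to computation. Section~\ref{sec:tight} shows how far they can
be improved, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:form}

Let $d\in\{2,3\}$ and $\Omega=[0,1]^d$. For real $k\ge1$ put
$\bar k=\lceil k\rceil-1$. Let $\|v\|_k$ be the largest of the supremum norms of
$v,Dv,\dots,D^{\bar k}v$ and the H\"older seminorm of order $k-\bar k$ of
$D^{\bar k}v$, all taken with operator norms. For integer $k$ this is the
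$C^{k-1,1}$ norm.

\begin{definition}
$\F_k$ is the set of velocity fields $v:\R^d\to\R^d$ that satisfy $\|v\|_k\le1$ and
are constant outside $\Omega$. The flow of $v$ is denoted by $\phi_t$.
\end{definition}

Every $v\in\F_k$ has $|v|\le1$ and is $1$-Lipschitz. Any $C^k$ field that is constant
outside a bounded set belongs to $\F_k$ after a change of origin and of the units of
length and time.

A \emph{path} is an absolutely continuous map $\gamma$ from a compact time interval
to $\R^d$ with $\dot\gamma\in L^2$. Its \emph{control} is $u=\dot\gamma-v(\gamma)$.

\begin{definition}
For real $\delta$, and with $a_+=\max(a,0)$, let
\[
E_\delta(\gamma)=\int(|u|+\delta)_+^2\,dt,\qquad
J_\delta(p,q)=\inf_\gamma E_\delta(\gamma),
\]
where $\gamma$ ranges over the paths from $p$ to $q$ of any duration. The
\emph{energy metric} is $J=J_0$. The \emph{time-limited metric} $J^T(p,q)$ is the
infimum of $E_0$ over those paths whose duration is at most $T$.
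\end{definition}

For $\delta>0$, $J_\delta$ is the energy needed when an unknown current of speed
$\delta$ always opposes the vehicle, and $J_{-\delta}$ is the energy needed when it
always helps. In particular, let $\tilde v$ be any Borel field, possibly time
dependent, with $|\tilde v-v|\le\delta$ everywhere. Then its energy metric
$\tilde J$, for any departure time, satisfies
\begin{equation}\label{eq:sandwich}
J_{-\delta}\le\tilde J\le J_\delta .
\end{equation}

\begin{definition}
Given generators $p^1,\dots,p^n\in\Omega$ and a real margin $\eta$, let
\[
V^\eta(p^i)=\{q\in\Omega : J(p^i,q)\le J(p^j,q)+\eta\ \text{ for all } j\ne i\}.
\]
\end{definition}

The set $V^0(p^i)$ is the Voronoi cell of~\cite{RM}. For $\eta>0$, the sets
$V^{-\eta}(p^i)$ and $V^{\eta}(p^i)$ approximate it from inside and outside. Giving
vehicle $i$ a task in $V^\eta(p^i)$ wastes at most $\eta$ units of energy.

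\begin{problem}\label{prob}
Bound $J_\delta-J_{-\delta}$ on $\Omega\times\Omega$ in terms of $\delta$, uniformly
over $v\in\F_k$.
\end{problem}

The letters $C$ and $c$ denote positive constants that may change from line to line.
Unless we say otherwise, they depend only on $k$.

\section{Stability of the Energy Metric}\label{sec:main}

We first reduce Problem~\ref{prob} to measuring a set of energy levels, and then
treat the two dimensions in turn.

\subsection{Reduction to Energy Levels}

\begin{proposition}\label{prop:basic}
Let $v\in\F_k$ with $k\ge1$.
\begin{itemize}
\item[(a)] For every real $\delta$, a path between points of $\Omega$ can be replaced
by a path in $\Omega$ with the same endpoints and no larger $E_\delta$.
\item[(b)] Let $\delta\ge0$ and $s>0$. If $x$ and $y$ are joined by a curve of length
$\ell$ on which $|v|+\delta\le s$, then $J_\delta(x,y)\le4s\ell$.
\item[(c)] Let $\delta\ge0$. If a path $\gamma$ of duration at least $1$ starts
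within distance $r$ of $x$ and ends within distance $r$ of $y$, then
$J_\delta(x,y)\le2E_\delta(\gamma)+64r^2$.
\end{itemize}
\end{proposition}
\seeapp

Fix $0<\delta\le1$ and a path $\gamma$ in $\Omega$ from $p$ to $q$, and put
$S=J_\delta(p,\cdot)$. Concatenating paths gives
\begin{equation}\label{eq:tri}
S(y)-S(x)\le J_\delta(x,y)\qquad\text{for all }x,y.
\end{equation}
Cut $\gamma$ into finitely many consecutive \emph{steps}, numbered from $1$. Step $j$
runs from $a_j$ to $b_j$ in time $\tau_j>0$. Define its \emph{effort} $\theta_j$ and
its interval $I_j$ of \emph{new levels} by
\[
\theta_j=\delta+\Big(\frac1{\tau_j}\int_{\text{step }j}|u|^2dt\Big)^{1/2},\qquad
I_j=(M_{j-1},M_j],
\]
where $M_0=0$ and $M_j=\max(M_{j-1},S(b_j))$.

\begin{proposition}\label{prop:levels}
The intervals $I_j$ are pairwise disjoint, $I_j\subseteq(S(a_j),S(b_j)]$, and
$|I_j|\le E_\delta(\text{step }j)\le\theta_j^2\tau_j$. Moreover,
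\begin{equation}\label{eq:levels}
J_\delta(p,q)\le E_{-\delta}(\gamma)
+\sum_j\min\Big(1,\frac{4\delta}{\theta_j}\Big)|I_j| .
\end{equation}
\end{proposition}
\seeapp

The duration of $\gamma$ does not appear in~\eqref{eq:levels}. It remains to show
that steps of low effort can gain only a small set of new levels, however many such
steps there are.

\subsection{Planar Flows}

Let $d=2$. Call a disk $B(x,\rho)$ \emph{laminar} if $v$ has a Lipschitz constant $L$
on $B(x,100\rho)$ such that $L\rho\le(|v(x)|+\delta)/1000$. Near such a disk the flow
is almost constant.

\begin{proposition}\label{prop:cover}
Let $d=2$, $v\in\F_1$ and $0<\delta\le1$. If $\Omega$ is covered by finitely many
laminar disks of radii $\rho_i$, then
$J_\delta-J_{-\delta}\le C\delta\sum_i\rho_i$ on $\Omega\times\Omega$, with an
absolute constant $C$.
\end{proposition}
\seeapp

Two choices of the cover give the planar result.

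\begin{theorem}\label{thm:plane}
Let $d=2$, $0<\delta\le1$ and $p,q\in\Omega$.
\begin{itemize}
\item[(a)] If $v\in\F_k$ with $k>1$, then
$J_\delta(p,q)-J_{-\delta}(p,q)\le C\delta^{1-1/k}$.
\item[(b)] If $v\in\F_1$, then
$\displaystyle J_\delta(p,q)-J_{-\delta}(p,q)\le
C\delta\int_\Omega\frac{dx}{|v(x)|+\delta}$.
\end{itemize}
\end{theorem}
\seeapp

\begin{remark}
If $v$ is continuously differentiable and $Dv$ is invertible at every zero of $v$,
then $1/|v|$ is integrable on $\Omega$, and (b) is linear in $\delta$. Such a flow
may still have bands of closed streamlines or infinitely many limit cycles.
\hfill$\diamondsuit$
\end{remark}

\subsection{Three-Dimensional Flows}

In space, a cross section of the flow holds about $r^{-2}$ orbits at mutual distance
$r$, and switching between neighbors costs about $r^2$. These two quantities cancel,
so a further gain is needed. We show that every sufficiently long orbit either slows
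down or passes a point at which switching is much cheaper in one transverse
direction. If the linearized flow stretches or contracts, a small push is amplified.
If it does neither, small pushes add up over a long time.

\begin{theorem}\label{thm:space}
Let $d=3$ and $v\in\F_k$ with $k>2$. For all $0<\delta\le1$ and $p,q\in\Omega$,
\[
J_\delta(p,q)-J_{-\delta}(p,q)\le C\delta^{(1-2/k)/43}.
\]
\end{theorem}
\seeapp

\section{Lower and Upper Approximations of Voronoi Cells}\label{sec:cells}

The following assumption collects the cases in which Theorems~\ref{thm:plane}
and~\ref{thm:space} give $J_\delta-J_{-\delta}\le C\delta^\alpha$.

\begin{assumption}\label{ass}
One of the following holds.
\begin{itemize}
\item[(A)] $d=2$, $v\in\F_k$ with $k>1$, and $\alpha=1-1/k$.
\item[(B)] $d=2$, $v\in\F_1$, $\int_\Omega dx/|v|<\infty$, and $\alpha=1$. In this
case constants may depend on the integral.
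\item[(C)] $d=3$, $v\in\F_k$ with $k>2$, and $\alpha=(1-2/k)/43$.
\end{itemize}
\end{assumption}

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, the following bounds hold on $\Omega\times\Omega$.
\begin{itemize}
\item[(a)] If $\tilde v$ is a Borel field, possibly time dependent, with
$|\tilde v-v|\le\delta\le1$, then $|\tilde J-J|\le C\delta^\alpha$.
\item[(b)] If $T\ge1$, then $0\le J^T-J\le CT^{-\alpha/(2-\alpha)}$. This is
$CT^{-(k-1)/(k+1)}$ in case (A) and $C/T$ in case (B).
\end{itemize}
For any generators, the Voronoi cell of $p^i$ for $\tilde J$ or $J^T$ contains
$V^{-\eta}(p^i)$ and is contained in $V^\eta(p^i)$, where $\eta$ is twice the
corresponding bound.
\end{corollary}
\seeapp

\begin{remark}
If $q$ can be reached from $p$ with $|u|\le\delta$, in however long a time, then
$J_{-\delta}(p,q)=0$. Under Assumption~\ref{ass} it follows that
$J(p,q)\le C\delta^\alpha$. This is a quantitative counterpart, in our setting, of
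the theorem of~\cite{FFR} quoted in the Introduction. \hfill$\diamondsuit$
\end{remark}

\begin{remark}
We compare cells by an energy margin and not by area, because exact ties can fill
open sets. For example, two generators in one pool of still water are tied at every
point. \hfill$\diamondsuit$
\end{remark}

\section{Calculation of the Partition: Algorithm}\label{sec:alg}

Let $1/\tau\ge4$ be an integer and $G=\Omega\cap\tau^2\mathbb{Z}^d$. For
$x\in\Omega$ fix a nearest point $[x]\in G$, so that $|x-[x]|\le\tau^2$. Give the
edge from $x\in G$ to $y\in G$ the weight
\[
e(x,y)=|y-x-\tau v(x)|^2/\tau .
\]
This is the energy needed to go from $x$ to $y$ in time $\tau$ in the constant flow
$v(x)$. Let $\hat J(p,q)$ be the least weight of a walk from $[p]$ to $[q]$.
Algorithm~\ref{alg} is Dijkstra's algorithm for this standard Euler discretization.
What is new is the error bound, which holds although a walk may use any number of
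edges.

\begin{algorithm}[tb]\small
\caption{Approximate Energy-Based Partition}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Generators $p^1,\dots,p^n\in\Omega$ and the values of $v$ on $G$
\ENSURE A partition $\hat V(p^1),\dots,\hat V(p^n)$ of $\Omega$
\STATE Set $D(x)=\infty$ for all $x\in G$;
\STATE For $i=1,\dots,n$, set $D([p^i])=0$ and $\mathit{owner}([p^i])=i$;
\WHILE{some node is unprocessed}
\STATE Take an unprocessed $x$ with least $D(x)$ and mark it processed;
\STATE For each $y$ with $D(x)+e(x,y)<D(y)$, set $D(y)=D(x)+e(x,y)$ and
$\mathit{owner}(y)=\mathit{owner}(x)$;
\ENDWHILE
\STATE Let $\hat V(p^i)=\{q\in\Omega:\mathit{owner}([q])=i\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumption~\ref{ass}, $|\hat J-J|\le C\tau^\alpha$ on $\Omega\times\Omega$.
Hence, for $0<\eta\le1$ and a suitable $\tau$ of order $\eta^{1/\alpha}$,
Algorithm~\ref{alg} uses $O(n+\eta^{-4d/\alpha})$ arithmetic operations and returns a
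partition with
\[
V^{-\eta}(p^i)\subseteq\hat V(p^i)\subseteq V^\eta(p^i)\qquad(i=1,\dots,n).
\]
\end{theorem}
\seeapp

\section{Tightness of the Bounds}\label{sec:tight}

The worst flows contain a long, winding channel of still water, with currents that
oppose every shortcut. The construction is a finite version of Whitney's
function~\cite{Wh}, placed on a curve of Osgood's type~\cite{Os}.
Mather~\cite{Ma04} used examples of Whitney's kind for a related purpose.

\begin{theorem}\label{thm:tight}
Let $d\in\{2,3\}$ and $k\ge d-1$. There is $c>0$ such that the following holds for
all sufficiently small $\delta>0$. Put
\[
\eta=c\,\delta^{1-(d-1)/k}\ \text{ if }k>d-1,\qquad
\eta=c/\log^d(1/\delta)\ \text{ if }k=d-1.
\]
Then there are $v,\tilde v\in\F_k$ with $|\tilde v-v|\le\delta$, and
$p,q\in\Omega$, such that
\[
J(p,q)=0,\qquad\tilde J(p,q)\ge\eta,\qquad
J^T(p,q)\ge\eta/4\ \text{ for }T=\eta/(4\delta^2).
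\]
\end{theorem}
\seeapp

Thus, as bounds over $\F_k$, both parts of Corollary~\ref{cor} are optimal up to
constants in case (A). In case (C) no exponent $\alpha>1-2/k$ is possible. For
$k=d-1$ neither part holds uniformly with any $\alpha>0$.

\section{Conclusions}\label{sec:concl}

For steady flows in dimension $d=2$ or $3$ that are constant outside a cube, the
energy metric is uniformly H\"older stable over $\F_k$ exactly when $k>d-1$. In that
range, measured flows, limited travel times and grid computations all give
assignments whose excess energy is bounded by a power of the relevant parameter. In
the plane, the exponents for flow errors and for time limits are sharp.

Three questions remain. First, we have not found the sharp exponent in space, and the
factor $43$ comes from crude choices of parameters. Second, our shortcuts assume open
water, so shores and obstacles need a further argument. Third, we allow the error to
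depend on time but not the reference flow, and periodic tides are the natural next
case.

\appendix

\noindent\textbf{Proof of Proposition~\ref{prop:basic}}
(a) Let $H$ be the open half-space beyond a facet of $\Omega$. The field is constant
on the closure of $H$, so there the integrand of $E_\delta$ is a convex function of
$\dot\gamma$ alone. Replace each excursion into $H$ by its chord, run at constant
velocity in the same time. By Jensen's inequality $E_\delta$ does not increase. The
new path avoids $H$ and lies in the convex hull of the old one. Treat the facets one
after another.

(b) Follow the curve at speed $s$. This takes time $\ell/s$, and $|u|+\delta\le2s$.

(c) Add to $\gamma$ two corrections. The first equals the initial error at the start
and decreases linearly to zero in unit time. The second does the same, in reverse,
at the end. The control changes by at most $4r$, on a set of times of measure at most
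$2$. Now use $(a+b)^2\le2a^2+2b^2$.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:levels}}
The intervals are disjoint because $M_j$ is nondecreasing. We have
$M_{j-1}\ge S(a_j)$, and $M_j=S(b_j)$ if $I_j\ne\emptyset$. This gives the inclusion.
The bounds on $|I_j|$ follow from~\eqref{eq:tri} and Minkowski's inequality. Since
$|u|\le(|u|-\delta)_++\delta$, Minkowski's inequality also gives
\[
E_{-\delta}(\text{step }j)\ge(\theta_j-2\delta)_+^2\tau_j
\ge(1-4\delta/\theta_j)_+\,\theta_j^2\tau_j\ge(1-4\delta/\theta_j)_+|I_j| .
\]
Sum over $j$ and use $J_\delta(p,q)=S(q)\le\sum_j|I_j|$.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:cover}}
Let $\gamma$ be a path in $\Omega$ from $p$ to $q$. Define its steps one after
another. Assign to each step a disk $B(x,\rho)$ of the cover that contains its
starting point, and put
\[
s=|v(x)|+\delta,\qquad\tau=20\rho/s.
\]
End the step when time $\tau$ has passed, when the distance from $x$ reaches
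$50\rho$, or when $\gamma$ ends, whichever comes first. There are finitely many
steps, by uniform continuity. By Propositions~\ref{prop:basic}(a)
and~\ref{prop:levels}, it suffices to prove that the steps assigned to one disk
satisfy
\begin{equation}\label{eq:disk}
\sum_j|I_j|/\theta_j\le C\rho .
\end{equation}
On $B(x,100\rho)$ we have $|v-v(x)|\le s/10$, and $L\tau\le1/50$.

\emph{Part 1: steps of high effort.} By~\eqref{eq:tri} and
Proposition~\ref{prop:basic}(b), $S$ varies by at most $440s\rho$ within distance
$50\rho$ of $x$. The $I_j$ are disjoint, so the steps with $\theta_j\ge s/2$
contribute at most $880\rho$ to~\eqref{eq:disk}. If the last step of $\gamma$ has
$\theta_j<s/2$, it contributes at most $\theta_j\tau\le10\rho$.

From now on consider only the remaining steps with $I_j\ne\emptyset$, and assume
that there is at least one. Then $\delta<s/2$, so $|v(x)|>s/2$. Each of these steps
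moves by at most $(1.1s+0.5s)\tau=32\rho$, and therefore lasts the full time $\tau$.
Put $h_j=\theta_j\tau<10\rho$.

\emph{Part 2: switching between steps.} On $B(x,100\rho)$, the component of $v$ in
the direction of $v(x)$ is at least $0.4s$. Hence the orbit of $a_j$ meets the line
through $x$ orthogonal to $v(x)$ at a time $\sigma_j$ with $|\sigma_j|\le\tau/8$. Let
$y_j$ be the signed distance from $x$ to the meeting point. Then $|y_j|\le4\rho$.

For two steps $j$ and $l$, put $\tau'=\tau-\sigma_l+\sigma_j\in[3\tau/4,5\tau/4]$ and
$\Delta=b_l-\phi_{\tau'}(a_j)$. The orbits of $a_j$ and $a_l$ stay in $B(x,29\rho)$
for $|t|\le5\tau/4$. Gronwall's inequality gives
\[
|b_l-\phi_\tau(a_l)|\le2h_l,\qquad
|\phi_\tau(a_l)-\phi_{\tau'}(a_j)|\le2|y_l-y_j| .
\]
So $|\Delta|\le2(h_l+|y_l-y_j|)\le36\rho$. The path $\phi_t(a_j)+(t/\tau')\Delta$,
$0\le t\le\tau'$, joins $a_j$ to $b_l$ inside $B(x,100\rho)$. Its control is at most
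$(1/\tau'+L)|\Delta|\le2|\Delta|/\tau$. As $\delta\le h_l/\tau$, we obtain
from~\eqref{eq:tri} that
\[
S(b_l)-S(a_j)\le32(h_l+|y_l-y_j|)^2/\tau .
\]
This holds for all ordered pairs, including $j=l$. Therefore
\begin{equation}\label{eq:diam}
\diam(I_j\cup I_l)\le32(h_j+h_l+|y_j-y_l|)^2/\tau .
\end{equation}

\emph{Part 3: summing over efforts.} Let $h(y)=\min_j(h_j+|y-y_j|)$ for $y\in\R$.
This function is positive and $1$-Lipschitz, and it tends to infinity with $|y|$. We
claim that for every $\lambda>0$,
\begin{equation}\label{eq:claim}
\sum_{h_j\le\lambda}|I_j|\le\frac C\tau\int_{\{h<2\lambda\}}h\,dy .
\end{equation}
If $h_j\le\lambda$, then $y_j$ lies in a component $O$ of $\{h<2\lambda\}$. The
function $h$ rises from at most $\lambda$ at $y_j$ to $2\lambda$ at the ends of $O$,
so $\int_Oh\ge\lambda^2$.

Let $y_j\le y_l$ lie in $O$, with $h_j,h_l\le\lambda$. Put $\xi_0=y_j$ and
$\xi_{i+1}=\xi_i+h(\xi_i)/2$, and let $m$ be the last index with $\xi_m\le y_l$. Let
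step $j_i$ attain the minimum that defines $h(\xi_i)$. Apply~\eqref{eq:diam} to
consecutive members of the sequence $j,j_0,\dots,j_m,l$. For the first and last
pairs, the expression in parentheses is at most $4\lambda$. For the pair
$j_i,j_{i+1}$ it is at most $3h(\xi_i)$, and
$h(\xi_i)^2\le4\int_{\xi_i}^{\xi_{i+1}}h$. All the intervals are nonempty, so
\[
\diam(I_j\cup I_l)\le\frac C\tau\Big(\lambda^2+\int_Oh\Big)\le\frac C\tau\int_Oh .
\]
Thus the disjoint intervals $I_j$ with $h_j\le\lambda$ and $y_j\in O$ have total
length at most $(C/\tau)\int_Oh$. Summing over $O$ proves~\eqref{eq:claim}.

Now let $\lambda$ range over the numbers $10\rho\,2^{-i}$, $i\ge0$. Each $h_j$ lies in
one interval $(\lambda/2,\lambda]$. Hence
\[
\sum_j\frac{|I_j|}{\theta_j}
\le\sum_\lambda\frac{2\tau}\lambda\sum_{h_j\le\lambda}|I_j|
\le C\int_{\{h<20\rho\}}h(y)\sum_{\lambda>h(y)/2}\frac1\lambda\,dy\le C\rho,
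\]
because the inner sum is at most $4/h(y)$ and
$\{h<20\rho\}\subseteq[-24\rho,24\rho]$. This proves~\eqref{eq:disk}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:plane}}
Write $s(x)=|v(x)|+\delta$. Suppose that a laminar disk $B(x,\rho(x))$ is given for
every $x\in\Omega$. By compactness and the Vitali covering lemma, finitely many of
them, $B(x_i,\rho_i)$, cover $\Omega$ while the disks $B_i=B(x_i,\rho_i/3)$ are
disjoint. By Proposition~\ref{prop:cover} it remains to bound $\sum_i\rho_i$.

(b) Take $\rho(x)=s(x)/1000$. On $B_i$ we have $s\le1.1s(x_i)$, and at least a
quarter of $B_i$ lies in $\Omega$. So $\rho_i\le C\int_{B_i\cap\Omega}dx/s$. Sum
over $i$.

(a) Put $w=c_0\delta^{1/k}$, where $c_0$ is a small constant. Let $\rho(x)$ be the
largest $\rho\le w$ such that
\begin{equation}\label{eq:rho}
\rho\max_{|y-x|\le100\rho}\|Dv(y)\|\le s(x)/1000 .
\end{equation}
At most $Cw^{-2}$ of the disks have $\rho_i=w$, and they contribute at most $C/w$.

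For the other disks, equality holds in~\eqref{eq:rho}. Let $P$ be the Taylor
polynomial of $v$ of degree $\bar k$ at $x_i$. On $B(x_i,100\rho_i)$,
\[
\|Dv-DP\|\le C\rho_i^{k-1}\le Cc_0^k\,s(x_i)/\rho_i .
\]
All norms on polynomials of bounded degree are equivalent. So the mean of $\|DP\|$
over $B_i$ is at least $c$ times its supremum over $B(x_i,100\rho_i)$. If $c_0$ is
small enough, the mean of $\|Dv\|$ over $B_i$ is therefore at least
$c\,s(x_i)/\rho_i$. Hence $\rho_i\le C\int_{B_i}\|Dv\|/s$. Since $Dv=0$ outside
$\Omega$,
\[
\sum_i\rho_i\le C\delta^{-1/k}+C\int_\Omega\frac{\|Dv\|}{|v|+\delta}\,dx .
\]

By Fubini's theorem it suffices to show that
\begin{equation}\label{eq:oned}
\int_0^1\frac{|f'|}{|f|+\delta}\le C\delta^{-1/k}
\end{equation}
when $f$ is a component of $v$ restricted to a line parallel to an axis. Estimates of
this type go back to~\cite{CJS}; we include a proof. For $0<\sigma\le4$, divide
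$[0,1]$ into $O(\sigma^{-1/k})$ intervals of length at most $\sigma^{1/k}$. On each
of them a Taylor polynomial $P$ satisfies $|f-P|\le\sigma$ and
$|f'-P'|\le\sigma^{1-1/k}$. It has at most $\bar k$ monotone pieces, so
$\int_{\{|P|\le2\sigma\}}|P'|\le4\bar k\sigma$. Adding over the intervals,
\[
\int_{\{|f|\le\sigma\}}|f'|\le C\sigma^{1-1/k}.
\]
The set where $2^i\delta\le|f|+\delta<2^{i+1}\delta$ thus contributes at most
$C(2^i\delta)^{-1/k}$ to~\eqref{eq:oned}. Summing over $i\ge0$ completes the proof.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:space}}
Define $N$ by $\delta=N^{-43}$. By Proposition~\ref{prop:basic}(b), $J_\delta\le C$
on $\Omega\times\Omega$, so we may assume that $N$ exceeds a large constant. Put
\[
K=220N^7,\qquad\rho=N^{-28},\qquad\lambda=N^{-30},\qquad\epsilon=N^{-40}.
\]
Let $\gamma$ be a path in $\Omega$ from $p$ to $q$. Cut it into steps of duration
$10N^4$, the last one possibly shorter. Call step $j$ \emph{flat} if it has full
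duration, $I_j\ne\emptyset$, and $\theta_j^2\tau_j\le\epsilon^2$.

If $\theta_j^2\tau_j>\epsilon^2$, then $4\delta/\theta_j\le C/N$. Since
$\sum_j|I_j|\le\max_\Omega S\le C$, these steps contribute at most $C/N$ to the sum
in~\eqref{eq:levels}. A short last step with $\theta_j^2\tau_j\le\epsilon^2$
contributes at most $\epsilon^2$. By Propositions~\ref{prop:basic}(a)
and~\ref{prop:levels}, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\sum_{j\text{ flat}}|I_j|\le CN^{-(1-2/k)} .
\end{equation}
At every time $t$ of a flat step, \eqref{eq:tri} gives
$S(b_j)-\epsilon^2\le S(\gamma(t))\le S(a_j)+\epsilon^2$. Hence
\begin{equation}\label{eq:flat}
\text{every point of $I_j$ is within $\epsilon^2$ of $S(\gamma(t))$.}
\end{equation}
Call $t$ \emph{central} if it lies in a flat step, at least $3N^4$ from both ends.

Given $x$, write $\Phi(t)=D\phi_t(x)$. Call a time interval $\T$ \emph{tame for $x$}
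if it is compact, contains $[-1,1]$, has length at most $2N^4$, and
$\|\Phi(t)\Phi(t')^{-1}\|\le K$ for all $t,t'\in\T$. Call $x$ \emph{responsive} if
$|v(x)|\ge1/(3N)$ and there are a tame interval $\T$ and a unit vector
$\omega\perp v(x)$ with
\begin{equation}\label{eq:resp}
\int_\T|\Phi(t)^{-\top}\omega|^2dt\ge N^4/60 .
\end{equation}
The left side is the controllability Gramian of the linearized flow, evaluated
at~$\omega$.

\emph{Part 1: linearization.} Let $\T$ be tame for $x$. Let $\phi_t(x)+z(t)$,
$t\in\T$, be a path with $|z(0)|\le2\rho$ whose control satisfies
$\int|u|^2\le\epsilon^2$. We claim that on $\T$,
\begin{equation}\label{eq:lin}
|z(t)-\Phi(t)z(0)|\le\lambda,\qquad|z(t)|\le3K\rho .
\end{equation}
Since $\|D^2v\|\le1$, we have $|\dot z-Dv(\phi_t(x))z-u|\le|z|^2$. As long as
$|z|\le3K\rho$ between times $0$ and $t$, variation of constants gives
\[
|z(t)-\Phi(t)z(0)|\le K\big(\sqrt2N^2\epsilon+18N^4K^2\rho^2\big)
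\le CN^{-31}\le\lambda .
\]
Then $|z(t)|\le2K\rho+\lambda<3K\rho$, and~\eqref{eq:lin} follows by continuity.

\emph{Part 2: every orbit slows down or becomes responsive.} We claim that every $x$
has a tame interval containing an interval $[t_0-1,t_0+1]$ such that either
\begin{itemize}
\item[(i)] $|v(\phi_{t_0}(x))|\le1/N$, or
\item[(ii)] $\phi_t(x)$ is responsive whenever $|t-t_0|\le1$.
\end{itemize}
If $|v(x)|\le1/N$, take $[-2,2]$ and $t_0=0$. Otherwise write $v_t=v(\phi_t(x))$, and
consider the functions $\omega(t)=\Phi(t)^{-\top}\omega$ with
$0\ne\omega\perp v(x)$. Since $v_t=\Phi(t)v(x)$, their values at time $t$ are all the
nonzero vectors orthogonal to $v_t$. Both $|v_t|$ and $|\omega(t)|$ change by a factor
of at most $e$ in unit time. Let $t_1$ be the largest number in $[0,N^4]$ such that
\begin{equation}\label{eq:stop}
|v_t|\ge1/N\quad\text{and}\quad|\omega(t)|\le N^2|\omega(t')|
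\end{equation}
for all $t,t'\in[0,t_1]$ and all these $\omega$.

We first check that $[-2,t_1+2]$ is tame. Write a solution of $\dot z=Dv\,z$ along
the orbit as $z=\beta v_t+\nu$ with $\nu\perp v_t$. The product
$\omega(t)\cdot z(t)=\omega(t)\cdot\nu(t)$ is constant, so~\eqref{eq:stop} gives
$|\nu(t)|\le N^2|\nu(t')|$ on $[0,t_1]$. Also $\dot\beta v_t+\dot\nu=Dv\,\nu$. Taking
the inner product with $v_t$, and using $\dot\nu\cdot v_t=-\nu\cdot Dv\,v_t$, we get
\[
\dot\beta\,|v_t|^2=v_t\cdot Dv\,\nu+\nu\cdot Dv\,v_t .
\]
Thus $|\dot\beta|\le2N|\nu|$. For $t,t'\in[0,t_1]$ it follows that
\[
|z(t)|\le(N+2N^7+N^2)|z(t')|\le4N^7|z(t')| .
\]
Adding two units of time at each end costs a factor of at most $e^4$, and
$4e^4<220$. So the interval is tame.

If $|v_{t_0}|=1/N$ for some $t_0\in[0,t_1]$, then (i) holds. If not, there are two
cases. When $t_1=N^4$, take any $\omega$ and let $t_0$ minimize $|\omega(t)|$ on
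$[0,t_1]$. When $t_1<N^4$, maximality gives an $\om``````latex
\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\seeapp}{\begin{IEEEproof}See the Appendix.\end{IEEEproof}}

\begin{document}
\title{\LARGE H\"older Stability of the Energy Metric and Approximate Voronoi
Partitions in Smooth Steady Flows in Two and Three Dimensions}
\author{}
\maketitle

\begin{abstract}
Vehicles in a current can share out tasks by the energy-based Voronoi partition,
in which a point belongs to the vehicle that reaches it with the least control
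energy, the travel time being free. In a general flow, nearly optimal trips can be
arbitrarily long, so a small error in the flow acts for an unlimited time. We prove
that its effect is nevertheless bounded by a power of the error. This holds for
steady $C^k$ flows that are constant outside a bounded region, with $k>1$ in the
plane and $k>2$ in space, and it needs no assumption on their dynamics. In the
plane, an error $\delta$ changes the energy between points of the region by
$O(\delta^{1-1/k})$, a limit $T$ on the travel time raises it by
$O(T^{-(k-1)/(k+1)})$, and both bounds are optimal in the worst case. In space we
obtain $O(\delta^{(1-2/k)/43})$ and show that no exponent above $1-2/k$ holds
uniformly. For $k=1$ in the plane and $k=2$ in space there is no uniform power
bound. Above these thresholds, a shortest-path computation on a grid assigns every
point of the region to a vehicle whose energy is within $\eta$ of the best, in a
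number of operations polynomial in $1/\eta$.
\end{abstract}

\section{Introduction}

A battery-powered vehicle in a river or an ocean spends much less energy if it lets
the current do part of the work. When several such vehicles serve tasks that can
wait, it is natural to give each task to the vehicle that can get there most
cheaply. Ru and Mart\'inez~\cite{RM} turned this rule into a Voronoi partition.
Their metric $J(p,q)$ is the least integral of the squared speed relative to the
water, over all trips from $p$ to $q$ of any duration. For a constant flow they
computed $J$ explicitly and bounded the cells from inside and outside. They left
open what happens in more general flows, and what happens when the travel time is
limited.

This paper takes up both questions for smooth steady flows. No formula is available
there, and the free travel time becomes the main difficulty. A vehicle can cross the
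closed streamlines of a gyre for almost no energy if it takes long enough, and in
three dimensions it can exploit chaotic orbits. An error of size $\delta$ in the
map of the current therefore acts over a time with no a priori bound, and
Gronwall's inequality does not control its effect. The same is true of a
discretization error. It is thus unclear whether the partition can be recovered from
measured data, realized by trips of reasonable duration, or computed with a
guarantee. The concern is real: we exhibit planar flows with Lipschitz constant at
most one in which an error $\delta$ changes $J$ by at least $c/\log^2(1/\delta)$.

Earlier work on vehicles in flows includes partitions for the minimum-time
metric~\cite{BT} and energy-optimal paths in piecewise constant flows~\cite{ZHZZ}.
Up to a factor, $J$ is also the Freidlin--Wentzell quasipotential~\cite{FW}, for
which there are practical solvers in two and three dimensions~\cite{Cam,YPC}, and it
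is the action potential of the Ma\~n\'e Lagrangian in weak KAM theory. The closest
results come from the latter subject. Following Mather~\cite{Ma03}, Fathi, Figalli
and Rifford~\cite[Thm.~1.6]{FFR} proved that every chain recurrent point lies on
long loops of arbitrarily small energy. They did so for $C^2$ fields on closed
surfaces, and for fields on closed three-manifolds that are either $C^{3,1}$, or
$C^2$ and nowhere zero. Bernard~\cite{Be} used their methods to prove semicontinuity
of the Aubry set under related hypotheses; see~\cite{CW} for a recent account. These
theorems give no rate. Rates of long-time convergence are known when the Aubry set
has a special form, such as hyperbolic equilibria~\cite{IS} or a quasi-periodic
torus~\cite{WY}. We know of no earlier modulus of continuity for $J$ as a function
of the flow, and no error bound for computing it, that is free of assumptions on the
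dynamics.

Our results concern steady $C^k$ flows that are constant outside a cube, and points
in that cube. i)~In the plane, for $k>1$, any error of size $\delta$ changes $J$ by
$O(\delta^{1-1/k})$, even if the error is discontinuous or depends on time. The
bound is $O(\delta)$ if all stagnation points are nondegenerate. ii)~In space, for
$k>2$, the change is $O(\delta^{(1-2/k)/43})$, with stagnation points allowed.
iii)~In these cases the time-limited metric converges to $J$ at a polynomial rate,
and an assignment that is optimal up to energy $\eta$ can be computed in time
polynomial in $1/\eta$. iv)~Over flows of bounded $C^k$ norm, the planar exponent
and both smoothness thresholds are optimal. The spatial exponent is determined only
up to the factor $43$.

From~\cite{Ma03,FFR} we take the idea that switching between two orbits at distance
$r$ costs $O(r^2)$, which leads to an argument of Morse--Sard type. From
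Yomdin~\cite{Yo} we take the use of local polynomial approximation to make such
arguments quantitative. For general flows the quadratic estimate alone is borderline
in both dimensions. The new ingredients are an accounting of energy levels that
applies to arbitrary trips, a planar estimate that loses nothing across scales, and,
in space, a second cheap switching direction supplied by the linearized dynamics.

Section~\ref{sec:form} fixes the setting, and Section~\ref{sec:main} states the main
estimates. Section~\ref{sec:cells} applies them to Voronoi cells and
Section~\ref{sec:alg} to computation. Section~\ref{sec:tight} shows how far they can
be improved, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:form}

Let $d\in\{2,3\}$ and $\Omega=[0,1]^d$. For real $k\ge1$ put
$\bar k=\lceil k\rceil-1$. Let $\|v\|_k$ be the largest of the supremum norms of
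$v,Dv,\dots,D^{\bar k}v$ and the H\"older seminorm of order $k-\bar k$ of
$D^{\bar k}v$, all taken with operator norms. For integer $k$ this is the
$C^{k-1,1}$ norm.

\begin{definition}
$\F_k$ is the set of velocity fields $v:\R^d\to\R^d$ that satisfy $\|v\|_k\le1$ and
are constant outside $\Omega$. The flow of $v$ is denoted by $\phi_t$.
\end{definition}

Every $v\in\F_k$ has $|v|\le1$ and is $1$-Lipschitz. Any $C^k$ field that is constant
outside a bounded set belongs to $\F_k$ after a change of origin and of the units of
length and time.

A \emph{path} is an absolutely continuous map $\gamma$ from a compact time interval
to $\R^d$ with $\dot\gamma\in L^2$. Its \emph{control} is $u=\dot\gamma-v(\gamma)$.

\begin{definition}
For real $\delta$, and with $a_+=\max(a,0)$, let
\[
E_\delta(\gamma)=\int(|u|+\delta)_+^2\,dt,\qquad
J_\delta(p,q)=\inf_\gamma E_\delta(\gamma),
\]
where $\gamma$ ranges over the paths from $p$ to $q$ of any duration. The
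\emph{energy metric} is $J=J_0$. The \emph{time-limited metric} $J^T(p,q)$ is the
infimum of $E_0$ over those paths whose duration is at most $T$.
\end{definition}

For $\delta>0$, $J_\delta$ is the energy needed when an unknown current of speed up
to $\delta$ always opposes the vehicle, and $J_{-\delta}$ is the energy needed when
it always helps. In particular, let $\tilde v$ be any Borel field, possibly time
dependent, with $|\tilde v-v|\le\delta$ everywhere. Then its energy metric
$\tilde J$, for any departure time, satisfies
\begin{equation}\label{eq:sandwich}
J_{-\delta}\le\tilde J\le J_\delta .
\end{equation}

\begin{definition}
Given generators $p^1,\dots,p^n\in\Omega$ and a real margin $\eta$, let
\[
V^\eta(p^i)=\{q\in\Omega : J(p^i,q)\le J(p^j,q)+\eta\ \text{ for all } j\ne i\}.
\]
\end{definition}

The set $V^0(p^i)$ is the Voronoi cell of~\cite{RM}, restricted to $\Omega$. For
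$\eta>0$, the sets $V^{-\eta}(p^i)$ and $V^{\eta}(p^i)$ approximate it from inside
and outside. Giving vehicle $i$ a task in $V^\eta(p^i)$ wastes at most $\eta$ units
of energy.

\begin{problem}\label{prob}
Bound $J_\delta-J_{-\delta}$ on $\Omega\times\Omega$ in terms of $\delta$, uniformly
over $v\in\F_k$.
\end{problem}

The letters $C$ and $c$ denote positive constants that may change from line to line.
Unless we say otherwise, they depend only on $k$.

\section{Stability of the Energy Metric}\label{sec:main}

We first reduce Problem~\ref{prob} to measuring a set of energy levels, and then
treat the two dimensions in turn.

\subsection{Reduction to Energy Levels}

\begin{proposition}\label{prop:basic}
Let $v\in\F_k$ with $k\ge1$.
\begin{itemize}
\item[(a)] For every real $\delta$, a path between points of $\Omega$ can be replaced
by a path in $\Omega$ with the same endpoints and no larger $E_\delta$.
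\item[(b)] Let $\delta\ge0$ and $s>0$. If $x$ and $y$ are joined by a curve of length
$\ell$ on which $|v|+\delta\le s$, then $J_\delta(x,y)\le4s\ell$.
\item[(c)] Let $\delta\ge0$. If a path $\gamma$ of duration at least $1$ starts
within distance $r$ of $x$ and ends within distance $r$ of $y$, then
$J_\delta(x,y)\le2E_\delta(\gamma)+64r^2$.
\end{itemize}
\end{proposition}
\seeapp

Fix $0<\delta\le1$ and a path $\gamma$ in $\Omega$ from $p$ to $q$, and put
$S=J_\delta(p,\cdot)$. Concatenating paths gives
\begin{equation}\label{eq:tri}
S(y)-S(x)\le J_\delta(x,y)\qquad\text{for all }x,y.
\end{equation}
Cut $\gamma$ into finitely many consecutive \emph{steps}, numbered from $1$. Step $j$
runs from $a_j$ to $b_j$ in time $\tau_j>0$. Define its \emph{effort} $\theta_j$ and
its interval $I_j$ of \emph{new levels} by
\[
\theta_j=\delta+\Big(\frac1{\tau_j}\int_{\text{step }j}|u|^2dt\Big)^{1/2},\qquad
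I_j=(M_{j-1},M_j],
\]
where $M_0=0$ and $M_j=\max(M_{j-1},S(b_j))$.

\begin{proposition}\label{prop:levels}
The intervals $I_j$ are pairwise disjoint, $I_j\subseteq(S(a_j),S(b_j)]$, and
$|I_j|\le E_\delta(\text{step }j)\le\theta_j^2\tau_j$. Moreover,
\begin{equation}\label{eq:levels}
J_\delta(p,q)\le E_{-\delta}(\gamma)
+\sum_j\min\Big(1,\frac{4\delta}{\theta_j}\Big)|I_j| .
\end{equation}
\end{proposition}
\seeapp

The duration of $\gamma$ does not appear in~\eqref{eq:levels}. It remains to show
that steps of low effort can gain only a small set of new levels, however many such
steps there are.

\subsection{Planar Flows}

Let $d=2$. Call a disk $B(x,\rho)$ \emph{laminar} if $v$ has a Lipschitz constant $L$
on $B(x,100\rho)$ such that $L\rho\le(|v(x)|+\delta)/1000$. Near such a disk the flow
is almost constant.

\begin{proposition}\label{prop:cover}
Let $d=2$, $v\in\F_1$ and $0<\delta\le1$. If $\Omega$ is covered by finitely many
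laminar disks of radii $\rho_i$, then
$J_\delta-J_{-\delta}\le C\delta\sum_i\rho_i$ on $\Omega\times\Omega$, with an
absolute constant $C$.
\end{proposition}
\seeapp

Two choices of the cover give the planar result.

\begin{theorem}\label{thm:plane}
Let $d=2$, $0<\delta\le1$ and $p,q\in\Omega$.
\begin{itemize}
\item[(a)] If $v\in\F_k$ with $k>1$, then
$J_\delta(p,q)-J_{-\delta}(p,q)\le C\delta^{1-1/k}$.
\item[(b)] If $v\in\F_1$, then
$\displaystyle J_\delta(p,q)-J_{-\delta}(p,q)\le
C\delta\int_\Omega\frac{dx}{|v(x)|+\delta}$.
\end{itemize}
\end{theorem}
\seeapp

\begin{remark}
If $v$ is continuously differentiable and $Dv$ is invertible at every zero of $v$,
then $1/|v|$ is integrable on $\Omega$, and (b) is linear in $\delta$. Such a flow
may still have bands of closed streamlines or infinitely many limit cycles.
\hfill$\diamondsuit$
\end{remark}

\subsection{Three-Dimensional Flows}

In space, a cross section of the flow holds about $r^{-2}$ orbits at mutual distance
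$r$, and switching between neighbors costs about $r^2$. These two quantities cancel,
so a further gain is needed. We show that every sufficiently long orbit either slows
down or passes a point at which switching is much cheaper in one transverse
direction. If the linearized flow stretches or contracts, a small push at the right
time does the work of a large one. If it does neither, small pushes add up over a
long time.

\begin{theorem}\label{thm:space}
Let $d=3$ and $v\in\F_k$ with $k>2$. For all $0<\delta\le1$ and $p,q\in\Omega$,
\[
J_\delta(p,q)-J_{-\delta}(p,q)\le C\delta^{(1-2/k)/43}.
\]
\end{theorem}
\seeapp

\section{Lower and Upper Approximations of Voronoi Cells}\label{sec:cells}

The following assumption collects the cases in which Theorems~\ref{thm:plane}
and~\ref{thm:space} give $J_\delta-J_{-\delta}\le C\delta^\alpha$.

\begin{assumption}\label{ass}
One of the following holds.
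\begin{itemize}
\item[(A)] $d=2$, $v\in\F_k$ with $k>1$, and $\alpha=1-1/k$.
\item[(B)] $d=2$, $v\in\F_1$, $\int_\Omega dx/|v|<\infty$, and $\alpha=1$. In this
case constants may depend on the integral.
\item[(C)] $d=3$, $v\in\F_k$ with $k>2$, and $\alpha=(1-2/k)/43$.
\end{itemize}
\end{assumption}

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, the following bounds hold on $\Omega\times\Omega$.
\begin{itemize}
\item[(a)] If $\tilde v$ is a Borel field, possibly time dependent, with
$|\tilde v-v|\le\delta\le1$, then $|\tilde J-J|\le C\delta^\alpha$.
\item[(b)] If $T\ge1$, then $0\le J^T-J\le CT^{-\alpha/(2-\alpha)}$. This is
$CT^{-(k-1)/(k+1)}$ in case (A) and $C/T$ in case (B).
\end{itemize}
For any generators, the Voronoi cell of $p^i$ in $\Omega$ for $\tilde J$ or $J^T$
contains $V^{-\eta}(p^i)$ and is contained in $V^\eta(p^i)$, where $\eta$ is twice
the corresponding bound.
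\end{corollary}
\seeapp

\begin{remark}
If $q\in\Omega$ can be reached from $p\in\Omega$ with $|u|\le\delta\le1$, in however
long a time, then $J_{-\delta}(p,q)=0$. Under Assumption~\ref{ass} it follows that
$J(p,q)\le C\delta^\alpha$. This is a quantitative counterpart, in our setting, of
the theorem of~\cite{FFR} quoted in the Introduction. \hfill$\diamondsuit$
\end{remark}

\begin{remark}
We compare cells by an energy margin and not by area, because exact ties can fill
open sets. For example, two generators in one pool of still water are tied at every
point. \hfill$\diamondsuit$
\end{remark}

\section{Calculation of the Partition: Algorithm}\label{sec:alg}

Let $1/\tau\ge4$ be an integer and $G=\Omega\cap\tau^2\mathbb{Z}^d$. For
$x\in\Omega$ fix a nearest point $[x]\in G$, so that $|x-[x]|\le\tau^2$. Give the
edge from $x\in G$ to $y\in G$ the weight
\[
e(x,y)=|y-x-\tau v(x)|^2/\tau .
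\]
This is the energy needed to go from $x$ to $y$ in time $\tau$ in the constant flow
$v(x)$. Let $\hat J(p,q)$ be the least weight of a walk from $[p]$ to $[q]$.
Algorithm~\ref{alg} is Dijkstra's algorithm for this standard Euler discretization.
What is new is the error bound, which holds although a walk may use any number of
edges.

\begin{algorithm}[tb]\small
\caption{Approximate Energy-Based Partition}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Generators $p^1,\dots,p^n\in\Omega$ and the values of $v$ on $G$
\ENSURE A partition $\hat V(p^1),\dots,\hat V(p^n)$ of $\Omega$
\STATE Set $D(x)=\infty$ for all $x\in G$;
\STATE For $i=1,\dots,n$, set $D([p^i])=0$ and $\mathit{owner}([p^i])=i$;
\WHILE{some node is unprocessed}
\STATE Take an unprocessed $x$ with least $D(x)$ and mark it processed;
\STATE For each $y$ with $D(x)+e(x,y)<D(y)$, set $D(y)=D(x)+e(x,y)$ and
$\mathit{owner}(y)=\mathit{owner}(x)$;
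\ENDWHILE
\STATE Let $\hat V(p^i)=\{q\in\Omega:\mathit{owner}([q])=i\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumption~\ref{ass}, $|\hat J-J|\le C\tau^\alpha$ on $\Omega\times\Omega$.
Hence, for $0<\eta\le1$ and a suitable $\tau$ of order $\eta^{1/\alpha}$,
Algorithm~\ref{alg} uses $O(n+\eta^{-4d/\alpha})$ arithmetic operations and returns a
partition with
\[
V^{-\eta}(p^i)\subseteq\hat V(p^i)\subseteq V^\eta(p^i)\qquad(i=1,\dots,n).
\]
\end{theorem}
\seeapp

\section{Tightness of the Bounds}\label{sec:tight}

Our examples contain a long, winding channel of still water, with currents that
oppose every shortcut. The construction is a finite version of Whitney's
function~\cite{Wh}, placed on a curve of Osgood's type~\cite{Os}.
Mather~\cite{Ma04} used examples of Whitney's kind for a related purpose.

\begin{theorem}\label{thm:tight}
Let $d\in\{2,3\}$ and $k\ge d-1$. There is $c>0$ such that the following holds for
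all sufficiently small $\delta>0$. Put
\[
\eta=c\,\delta^{1-(d-1)/k}\ \text{ if }k>d-1,\qquad
\eta=c/\log^d(1/\delta)\ \text{ if }k=d-1.
\]
Then there are $v,\tilde v\in\F_k$ with $|\tilde v-v|\le\delta$, and
$p,q\in\Omega$, such that
\[
J(p,q)=0,\qquad\tilde J(p,q)\ge\eta,\qquad
J^T(p,q)\ge\eta/4\ \text{ for }T=\eta/(4\delta^2).
\]
\end{theorem}
\seeapp

Thus, as bounds over $\F_k$, both parts of Corollary~\ref{cor} are optimal up to
constants in case (A). In case (C) no exponent $\alpha>1-2/k$ is possible. For
$k=d-1$ neither part holds uniformly with any $\alpha>0$.

\section{Conclusions}\label{sec:concl}

For steady flows in dimension $d=2$ or $3$ that are constant outside a cube, the
energy metric is uniformly H\"older stable over $\F_k$ exactly when $k>d-1$. In that
range, measured flows, limited travel times and grid computations all give
assignments whose excess energy is bounded by a power of the relevant parameter. In
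the plane, the exponents for flow errors and for time limits are sharp.

Three questions remain. First, we have not found the sharp exponent in space, and the
factor $43$ comes from crude choices of parameters. Second, our shortcuts assume open
water, so shores and obstacles need a further argument. Third, we allow the error to
depend on time but not the reference flow, and periodic tides are the natural next
case.

\appendix

\noindent\textbf{Proof of Proposition~\ref{prop:basic}}
(a) Let $H$ be the open half-space beyond a facet of $\Omega$. The field is constant
on the closure of $H$, so there the integrand of $E_\delta$ is a convex function of
$\dot\gamma$ alone. Replace each excursion into $H$ by its chord, run at constant
velocity in the same time. By Jensen's inequality $E_\delta$ does not increase. The
new path avoids $H$ and lies in the convex hull of the old one. Treat the facets one
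after another.

(b) Follow the curve at speed $s$. This takes time $\ell/s$, and $|u|+\delta\le2s$.

(c) Add to $\gamma$ two corrections. The first equals the initial error at the start
and decreases linearly to zero in unit time. The second does the same, in reverse,
at the end. The control changes by at most $4r$, on a set of times of measure at most
$2$. Now use $(a+b)^2\le2a^2+2b^2$.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:levels}}
The intervals are disjoint because $M_j$ is nondecreasing. We have
$M_{j-1}\ge S(a_j)$, and $M_j=S(b_j)$ if $I_j\ne\emptyset$. This gives the inclusion.
The bounds on $|I_j|$ follow from~\eqref{eq:tri} and Minkowski's inequality. Since
$|u|\le(|u|-\delta)_++\delta$, Minkowski's inequality also gives
\[
E_{-\delta}(\text{step }j)\ge(\theta_j-2\delta)_+^2\tau_j
\ge(1-4\delta/\theta_j)_+\,\theta_j^2\tau_j\ge(1-4\delta/\theta_j)_+|I_j| .
\]
Sum over $j$ and use $J_\delta(p,q)=S(q)\le\sum_j|I_j|$.

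\medskip\noindent\textbf{Proof of Proposition~\ref{prop:cover}}
Let $\gamma$ be a path in $\Omega$ from $p$ to $q$. Define its steps one after
another. Assign to each step a disk $B(x,\rho)$ of the cover that contains its
starting point, and put
\[
s=|v(x)|+\delta,\qquad\tau=20\rho/s.
\]
End the step when time $\tau$ has passed, when the distance from $x$ reaches
$50\rho$, or when $\gamma$ ends, whichever comes first. There are finitely many
steps, by uniform continuity. By Propositions~\ref{prop:basic}(a)
and~\ref{prop:levels}, it suffices to prove that the steps assigned to one disk
satisfy
\begin{equation}\label{eq:disk}
\sum_j|I_j|/\theta_j\le C\rho .
\end{equation}
On $B(x,100\rho)$ we have $|v-v(x)|\le s/10$, and $L\tau\le1/50$.

\emph{Part 1: steps of high effort.} By~\eqref{eq:tri} and
Proposition~\ref{prop:basic}(b), $S$ varies by at most $440s\rho$ within distance
$50\rho$ of $x$. The $I_j$ are disjoint, so the steps with $\theta_j\ge s/2$
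contribute at most $880\rho$ to~\eqref{eq:disk}. If the last step of $\gamma$ has
$\theta_j<s/2$, it contributes at most $\theta_j\tau\le10\rho$.

From now on consider only the remaining steps with $I_j\ne\emptyset$, and assume
that there is at least one. Then $\delta<s/2$, so $|v(x)|>s/2$. Each of these steps
moves by at most $(1.1s+0.5s)\tau=32\rho$, and therefore lasts the full time $\tau$.
Put $h_j=\theta_j\tau<10\rho$.

\emph{Part 2: switching between steps.} On $B(x,100\rho)$, the component of $v$ in
the direction of $v(x)$ is at least $0.4s$. Hence the orbit of $a_j$ meets the line
through $x$ orthogonal to $v(x)$ at a time $\sigma_j$ with $|\sigma_j|\le\tau/8$. Let
$y_j$ be the signed distance from $x$ to the meeting point. Then $|y_j|\le4\rho$.

For two steps $j$ and $l$, put $\tau'=\tau-\sigma_l+\sigma_j\in[3\tau/4,5\tau/4]$ and
$\Delta=b_l-\phi_{\tau'}(a_j)$. The orbits of $a_j$ and $a_l$ stay in $B(x,29\rho)$
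for $|t|\le5\tau/4$. Gronwall's inequality gives
\[
|b_l-\phi_\tau(a_l)|\le2h_l,\qquad
|\phi_\tau(a_l)-\phi_{\tau'}(a_j)|\le2|y_l-y_j| .
\]
So $|\Delta|\le2(h_l+|y_l-y_j|)\le36\rho$. The path $\phi_t(a_j)+(t/\tau')\Delta$,
$0\le t\le\tau'$, joins $a_j$ to $b_l$ inside $B(x,100\rho)$. Its control is at most
$(1/\tau'+L)|\Delta|\le2|\Delta|/\tau$. As $\delta\le h_l/\tau$, we obtain
from~\eqref{eq:tri} that
\[
S(b_l)-S(a_j)\le32(h_l+|y_l-y_j|)^2/\tau .
\]
This holds for all ordered pairs, including $j=l$. Therefore
\begin{equation}\label{eq:diam}
\diam(I_j\cup I_l)\le32(h_j+h_l+|y_j-y_l|)^2/\tau .
\end{equation}

\emph{Part 3: summing over efforts.} Let $h(y)=\min_j(h_j+|y-y_j|)$ for $y\in\R$.
This function is positive and $1$-Lipschitz, and it tends to infinity with $|y|$. We
claim that for every $\lambda>0$,
\begin{equation}\label{eq:claim}
\sum_{h_j\le\lambda}|I_j|\le\frac C\tau\int_{\{h<2\lambda\}}h\,dy .
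\end{equation}
If $h_j\le\lambda$, then $y_j$ lies in a component $O$ of $\{h<2\lambda\}$. The
function $h$ rises from at most $\lambda$ at $y_j$ to $2\lambda$ at the ends of $O$,
so $\int_Oh\ge\lambda^2$.

Let $y_j\le y_l$ lie in $O$, with $h_j,h_l\le\lambda$. Put $\xi_0=y_j$ and
$\xi_{i+1}=\xi_i+h(\xi_i)/2$, and let $m$ be the last index with $\xi_m\le y_l$. Let
step $j_i$ attain the minimum that defines $h(\xi_i)$. Apply~\eqref{eq:diam} to
consecutive members of the sequence $j,j_0,\dots,j_m,l$. For the first and last
pairs, the expression in parentheses is at most $4\lambda$. For the pair
$j_i,j_{i+1}$ it is at most $3h(\xi_i)$, and
$h(\xi_i)^2\le4\int_{\xi_i}^{\xi_{i+1}}h$. All the intervals are nonempty, so
\[
\diam(I_j\cup I_l)\le\frac C\tau\Big(\lambda^2+\int_Oh\Big)\le\frac C\tau\int_Oh .
\]
Thus the disjoint intervals $I_j$ with $h_j\le\lambda$ and $y_j\in O$ have total
length at most $(C/\tau)\int_Oh$. Summing over $O$ proves~\eqref{eq:claim}.

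Now let $\lambda$ range over the numbers $10\rho\,2^{-i}$, $i\ge0$. Each $h_j$ lies in
one interval $(\lambda/2,\lambda]$. Hence
\[
\sum_j\frac{|I_j|}{\theta_j}
\le\sum_\lambda\frac{2\tau}\lambda\sum_{h_j\le\lambda}|I_j|
\le C\int_{\{h<20\rho\}}h(y)\sum_{\lambda>h(y)/2}\frac1\lambda\,dy\le C\rho,
\]
because the inner sum is at most $4/h(y)$ and
$\{h<20\rho\}\subseteq[-24\rho,24\rho]$. This proves~\eqref{eq:disk}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:plane}}
Write $s(x)=|v(x)|+\delta$. Suppose that a laminar disk $B(x,\rho(x))$ is given for
every $x\in\Omega$. By compactness and the Vitali covering lemma, finitely many of
them, $B(x_i,\rho_i)$, cover $\Omega$ while the disks $B_i=B(x_i,\rho_i/3)$ are
disjoint. By Proposition~\ref{prop:cover} it remains to bound $\sum_i\rho_i$.

(b) Take $\rho(x)=s(x)/1000$. On $B_i$ we have $s\le1.1s(x_i)$, and at least a
quarter of $B_i$ lies in $\Omega$. So $\rho_i\le C\int_{B_i\cap\Omega}dx/s$. Sum
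over $i$.

(a) Put $w=c_0\delta^{1/k}$, where $c_0$ is a small constant. Let $\rho(x)$ be the
largest $\rho\le w$ such that
\begin{equation}\label{eq:rho}
\rho\max_{|y-x|\le100\rho}\|Dv(y)\|\le s(x)/1000 .
\end{equation}
At most $Cw^{-2}$ of the disks have $\rho_i=w$, and they contribute at most $C/w$.

For the other disks, equality holds in~\eqref{eq:rho}. Let $P$ be the Taylor
polynomial of $v$ of degree $\bar k$ at $x_i$. On $B(x_i,100\rho_i)$,
\[
\|Dv-DP\|\le C\rho_i^{k-1}\le Cc_0^k\,s(x_i)/\rho_i .
\]
All norms on polynomials of bounded degree are equivalent. So the mean of $\|DP\|$
over $B_i$ is at least $c$ times its supremum over $B(x_i,100\rho_i)$. If $c_0$ is
small enough, the mean of $\|Dv\|$ over $B_i$ is therefore at least
$c\,s(x_i)/\rho_i$. Hence $\rho_i\le C\int_{B_i}\|Dv\|/s$. Since $Dv=0$ outside
$\Omega$,
\[
\sum_i\rho_i\le C\delta^{-1/k}+C\int_\Omega\frac{\|Dv\|}{|v|+\delta}\,dx .
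\]

By Fubini's theorem it suffices to show that
\begin{equation}\label{eq:oned}
\int_0^1\frac{|f'|}{|f|+\delta}\le C\delta^{-1/k}
\end{equation}
when $f$ is a component of $v$ restricted to a line parallel to an axis. Estimates of
this type go back to~\cite{CJS}; we include a proof. For $0<\sigma\le4$, divide
$[0,1]$ into $O(\sigma^{-1/k})$ intervals of length at most $\sigma^{1/k}$. On each
of them a Taylor polynomial $P$ satisfies $|f-P|\le\sigma$ and
$|f'-P'|\le\sigma^{1-1/k}$. It has at most $\bar k$ monotone pieces, so
$\int_{\{|P|\le2\sigma\}}|P'|\le4\bar k\sigma$. Adding over the intervals,
\[
\int_{\{|f|\le\sigma\}}|f'|\le C\sigma^{1-1/k}.
\]
The set where $2^i\delta\le|f|+\delta<2^{i+1}\delta$ thus contributes at most
$C(2^i\delta)^{-1/k}$ to~\eqref{eq:oned}. Summing over $i\ge0$ completes the proof.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:space}}
Define $N$ by $\delta=N^{-43}$. By Proposition~\ref{prop:basic}(b), $J_\delta\le C$
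on $\Omega\times\Omega$, so we may assume that $N$ exceeds a large constant. Put
\[
K=220N^7,\qquad\rho=N^{-28},\qquad\lambda=N^{-30},\qquad\epsilon=N^{-40}.
\]
Let $\gamma$ be a path in $\Omega$ from $p$ to $q$. Cut it into steps of duration
$10N^4$, the last one possibly shorter. Call step $j$ \emph{flat} if it has full
duration, $I_j\ne\emptyset$, and $\theta_j^2\tau_j\le\epsilon^2$.

If $\theta_j^2\tau_j>\epsilon^2$, then $4\delta/\theta_j\le C/N$. Since
$\sum_j|I_j|\le\max_\Omega S\le C$, these steps contribute at most $C/N$ to the sum
in~\eqref{eq:levels}. A short last step with $\theta_j^2\tau_j\le\epsilon^2$
contributes at most $\epsilon^2$. By Propositions~\ref{prop:basic}(a)
and~\ref{prop:levels}, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\sum_{j\text{ flat}}|I_j|\le CN^{-(1-2/k)} .
\end{equation}
At every time $t$ of a flat step, \eqref{eq:tri} gives
$S(b_j)-\epsilon^2\le S(\gamma(t))\le S(a_j)+\epsilon^2$. Hence
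\begin{equation}\label{eq:flat}
\text{every point of $I_j$ is within $\epsilon^2$ of $S(\gamma(t))$.}
\end{equation}
Call $t$ \emph{central} if it lies in a flat step, at least $3N^4$ from both ends.

Given $x$, write $\Phi(t)=D\phi_t(x)$. Call a time interval $\T$ \emph{tame for $x$}
if it is compact, contains $[-1,1]$, has length at most $2N^4$, and
$\|\Phi(t)\Phi(t')^{-1}\|\le K$ for all $t,t'\in\T$. Call $x$ \emph{responsive} if
$|v(x)|\ge1/(3N)$ and there are a tame interval $\T$ and a unit vector
$\omega\perp v(x)$ with
\begin{equation}\label{eq:resp}
\int_\T|\Phi(t)^{-\top}\omega|^2dt\ge N^4/60 .
\end{equation}
The left side is the controllability Gramian of the linearized flow, evaluated
at~$\omega$.

\emph{Part 1: linearization.} Let $\T$ be tame for $x$. Let $\phi_t(x)+z(t)$,
$t\in\T$, be a path with $|z(0)|\le2\rho$ whose control satisfies
$\int|u|^2\le\epsilon^2$. We claim that on $\T$,
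\begin{equation}\label{eq:lin}
|z(t)-\Phi(t)z(0)|\le\lambda,\qquad|z(t)|\le3K\rho .
\end{equation}
Since $\|D^2v\|\le1$, we have $|\dot z-Dv(\phi_t(x))z-u|\le|z|^2$. As long as
$|z|\le3K\rho$ between times $0$ and $t$, variation of constants gives
\[
|z(t)-\Phi(t)z(0)|\le K\big(\sqrt2N^2\epsilon+18N^4K^2\rho^2\big)
\le CN^{-31}\le\lambda .
\]
Then $|z(t)|\le2K\rho+\lambda<3K\rho$, and~\eqref{eq:lin} follows by continuity.

\emph{Part 2: every orbit slows down or becomes responsive.} We claim that every $x$
has a tame interval containing an interval $[t_0-1,t_0+1]$ such that either
\begin{itemize}
\item[(i)] $|v(\phi_{t_0}(x))|\le1/N$, or
\item[(ii)] $\phi_t(x)$ is responsive whenever $|t-t_0|\le1$.
\end{itemize}
If $|v(x)|\le1/N$, take $[-2,2]$ and $t_0=0$. Otherwise write $v_t=v(\phi_t(x))$, and
consider the functions $\omega(t)=\Phi(t)^{-\top}\omega$ with
$0\ne\omega\perp v(x)$. Since $v_t=\Phi(t)v(x)$, their values at time $t$ are all the
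nonzero vectors orthogonal to $v_t$. Both $|v_t|$ and $|\omega(t)|$ change by a factor
of at most $\mathrm e$ in unit time. Let $t_1$ be the largest number in $[0,N^4]$
such that
\begin{equation}\label{eq:stop}
|v_t|\ge1/N\quad\text{and}\quad|\omega(t)|\le N^2|\omega(t')|
\end{equation}
for all $t,t'\in[0,t_1]$ and all these $\omega$.

We first check that $[-2,t_1+2]$ is tame. Write a solution of $\dot z=Dv\,z$ along
the orbit as $z=\beta v_t+\nu$ with $\nu\perp v_t$. The product
$\omega(t)\cdot z(t)=\omega(t)\cdot\nu(t)$ is constant, so~\eqref{eq:stop} gives
$|\nu(t)|\le N^2|\nu(t')|$ on $[0,t_1]$. Also $\dot\beta v_t+\dot\nu=Dv\,\nu$. Taking
the inner product with $v_t$, and using $\dot\nu\cdot v_t=-\nu\cdot Dv\,v_t$, we get
\[
\dot\beta\,|v_t|^2=v_t\cdot Dv\,\nu+\nu\cdot Dv\,v_t .
\]
Thus $|\dot\beta|\le2N|\nu|$. For $t,t'\in[0,t_1]$ it follows that
\[
|z(t)|\le(N+2N^7+N^2)|z(t')|\le4N^7|z(t')| .
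\]
Adding two units of time at each end costs a factor of at most $\mathrm e^4$, and
$4\mathrm e^4<220$. So the interval is tame.

If $|v_{t_0}|=1/N$ for some $t_0\in[0,t_1]$, then (i) holds. If not, there are two
cases. When $t_1=N^4$, take any $\omega$ and let $t_0$ minimize $|\omega(t)|$ on
$[0,t_1]$. When $t_1<N^4$, maximality and compactness give an $\omega$ and times
$t_0,t_2\in[0,t_1]$ with $|\omega(t_2)|=N^2|\omega(t_0)|$. Integrate over $[0,t_1]$
in the first case and over $[t_2,t_2+1]$ in the second. In both cases, for
$|t-t_0|\le1$,
\[
\int_{-2}^{t_1+2}|\omega(s)|^2ds\ge\mathrm e^{-2}N^4|\omega(t_0)|^2
\ge\mathrm e^{-4}N^4|\omega(t)|^2 .
\]
Also $|v_t|\ge1/(\mathrm eN)$. So $\phi_t(x)$ is responsive, with the tame interval
$[-2-t,t_1+2-t]$ and the unit vector $\omega(t)/|\omega(t)|$. This is (ii).

\emph{Part 3: cheap switching at a responsive point.} Let $x$ be responsive, with
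$\T=[t_-,t_+]$ and $\omega$ as in~\eqref{eq:resp}. We claim that there is a
two-dimensional linear subspace $\Pi_x$ with the following property. Let $t$ and $t'$
be central times of flat steps $j$ and $l$, and put $y=\gamma(t)-x$ and
$y'=\gamma(t')-x$. If $|y|,|y'|\le2\rho$ and $y'-y$ is within $\lambda$ of $\Pi_x$,
then
\begin{equation}\label{eq:switch}
\diam(I_j\cup I_l)\le C\lambda^2 .
\end{equation}

For $g\in L^2(\T;\R^3)$ let $Rg=\int_\T\Phi(s)^{-1}g(s)\,ds$. Let $g_0$ be the
function $\Phi(s)^{-\top}\omega$ divided by its $L^2$ norm, and put $\zeta=Rg_0$.
By~\eqref{eq:resp} and tameness,
\[
\omega\cdot\zeta\ge N^2/8,\qquad|\zeta|\le\sqrt2N^2K\le CN^9 .
\]
Let $\Pi_x$ be spanned by $v(x)$ and $\zeta$. Write
$y'-y=a\,v(x)+b\,\zeta+r$ with $|r|\le\lambda$. The inner product with $\omega$ gives
$|b|\le C\rho/N^2=C\lambda$. Then
$|a|\le3N(5\rho+|b||\zeta|)\le CN^{-20}$.

Let $g(s)=b\,g_0(s)+\mathbf 1_{[0,1]}(s)\Phi(s)r$. Then $Rg=b\zeta+r$ and
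$\|g\|_{L^2}\le C\lambda$. Define
\[
z(s)=\Phi(s)\Big(y+\int_{t_-}^s\Phi(s')^{-1}g(s')\,ds'\Big),\qquad s\in\T .
\]
It solves $\dot z=Dv(\phi_s(x))z+g$, and
$|z|\le2K\rho+CKN^2\lambda\le CN^{-21}$. The control of the path $\phi_s(x)+z(s)$
therefore differs from $g$ by at most $CN^{-42}$. For this path,
\[
E_\delta\le C(\lambda^2+N^4N^{-84}+N^4\delta^2)\le C\lambda^2 .
\]

The path starts at $\phi_{t_-}(x)+\Phi(t_-)y$, which by~\eqref{eq:lin} is within
$\lambda$ of $\gamma(t+t_-)$. It ends at
\[
\phi_{t_+}(x)+\Phi(t_+)y'-a\,v(\phi_{t_+}(x)),
\]
which by~\eqref{eq:lin} is within $\lambda$ of
$\gamma(t'+t_+)-a\,v(\phi_{t_+}(x))$. Between the times $t'+t_+$ and $t'+t_+-a$, the
path $\gamma$ stays within $3K\rho+|a|+\epsilon\le CN^{-20}$ of $\phi_{t_+}(x)$.
Hence
\[
\big|\gamma(t'+t_+-a)-\gamma(t'+t_+)+a\,v(\phi_{t_+}(x))\big|
\le CN^{-40}+\epsilon\le\lambda .
\]
Proposition~\ref{prop:basic}(c) and~\eqref{eq:tri} now give
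\[
S(\gamma(t'+t_+-a))-S(\gamma(t+t_-))\le C\lambda^2 .
\]
These two times lie in steps $l$ and $j$, because $t'$ and $t$ are central. The same
argument applies with $j$ and $l$ exchanged. Together with~\eqref{eq:flat}, this
proves~\eqref{eq:switch}.

\emph{Part 4: counting levels.} For a flat step with midpoint $t^*$, apply Part 2 to
$x=\gamma(t^*)$. For $s$ in the resulting tame interval, the time $t^*+s$ is central,
and~\eqref{eq:lin} gives $|\gamma(t^*+s)-\phi_s(x)|\le\lambda$. We sum separately
over the steps for which (i) and (ii) hold.

A step of type (i) visits the set $Z=\{x\in\Omega:|v(x)|\le2/N\}$. We use the
following standard fact~\cite[Ch.~4]{YC}. If $P$ is a polynomial map of degree at
most $\bar k$ and $Q$ is a closed cube of side $w$, then for every $A$ the set
$\{x\in Q:|P(x)|\le A\}$ has at most $C$ connected components, and two points of one
component can be joined inside it by a curve of length at most $Cw$. Here $C$ depends
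only on $\bar k$ and the dimension.

Cover $\Omega$ by $O(N^{3/k})$ cubes of side $w=N^{-1/k}$. On each cube, a Taylor
polynomial $P$ of $v$ satisfies $|v-P|\le C_1/N$. Take $A=(C_1+2)/N$. The resulting
$O(N^{3/k})$ components cover $Z$, and $|v|+\delta\le C/N$ on each of them. By
Proposition~\ref{prop:basic}(b), $S$ varies by at most $Cw/N$ on each component.
By~\eqref{eq:flat} and disjointness, the steps of type (i) have
\[
\sum|I_j|\le CN^{3/k}(N^{-1-1/k}+\epsilon^2)\le CN^{-(1-2/k)} .
\]

For type (ii), cover the $\lambda$-neighborhood of $\Omega$ by $O(\rho^{-3})$ grid
cubes of side $\rho$. In each cube $Q$ that contains a responsive point, fix one such
point $x_Q$. Say that a flat step \emph{visits} $Q$ if it is within $2\rho$ of $x_Q$
at a central time. The closed ball of radius $2\rho$ about $x_Q$ is covered by
$O(N^2)$ slabs of thickness $\lambda$ parallel to $\Pi_{x_Q}$.
By~\eqref{eq:switch} and disjointness, the steps that visit $Q$ have
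\[
\sum|I_j|\le CN^2\lambda^2=C\rho^2/N^2 .
\]
For a step of type (ii), the arc $\{\phi_t(x):|t-t_0|\le1\}$ consists of responsive
points. Its diameter is at least $c/N$, because $|v_{t_0}|\ge1/(3N)$ and
$|v_t-v_{t_0}|\le(\mathrm e^{|t-t_0|}-1)|v_{t_0}|$. So the arc meets at least
$c/(N\rho)$ cubes. The step visits all of them, since
$\sqrt3\rho+\lambda\le2\rho$. Counting visits in two ways, the steps of type (ii) have
\[
\frac c{N\rho}\sum|I_j|\le C\rho^{-3}\cdot\frac{\rho^2}{N^2},
\]
that is, $\sum|I_j|\le C/N$. This proves~\eqref{eq:goal}.

\medskip\noindent\textbf{Proof of Corollary~\ref{cor}}
Let $J_\delta-J_{-\delta}\le C_*\delta^\alpha$ for $0<\delta\le1$. Part (a) follows
from~\eqref{eq:sandwich}, applied to $\tilde v$ and to $v$.

For (b), choose a path from $p$ to $q$ with
$E_\delta\le J(p,q)+2C_*\delta^\alpha$, and let $T'$ be its duration. Since
\[
E_\delta\ge E_0+\delta^2T'\ge J(p,q)+\delta^2T',
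\]
we have $T'\le2C_*\delta^{\alpha-2}$ and $E_0\le J(p,q)+2C_*\delta^\alpha$. If
$T\ge2C_*$, choose $\delta$ so that $2C_*\delta^{\alpha-2}=T$. If $1\le T<2C_*$, the
straight path of duration $1$ gives $J^T\le C$, which suffices.

Finally, if a metric differs from $J$ by at most $\eta/2$, then the difference between
the costs of two generators changes by at most $\eta$. This gives the inclusions.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:alg}}
By Proposition~\ref{prop:basic}(b) and the triangle inequality, $J$ is Lipschitz in
both arguments. So we may assume $p,q\in G$.

Given a walk from $p$ to $q$, follow each edge $(x,y)$ at constant velocity for time
$\tau$. Put $\hat u=(y-x)/\tau-v(x)$, so that $e(x,y)=\tau|\hat u|^2$. On this edge
the control satisfies
\[
|u|\le|\hat u|+|y-x|\le(1+\tau)|\hat u|+\tau .
\]
Hence $J_{-\tau}(p,q)\le(1+\tau)^2\hat J(p,q)$.

Conversely, take a path $\gamma$ in $\Omega$ from $p$ to $q$, starting at time $0$,
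with $E_{4\tau}(\gamma)\le J_{4\tau}(p,q)+\tau$. Let it wait at $q$ until its duration
is a multiple of $\tau$. This adds at most $4\tau$. Put $x_i=[\gamma(i\tau)]$ and
$A_i=\int_{i\tau}^{(i+1)\tau}|u|\,dt$. On this time interval,
$|\gamma-x_i|\le\tau^2+\tau+A_i$. Therefore
\[
|x_{i+1}-x_i-\tau v(x_i)|\le2\tau^2+A_i+\tau(\tau^2+\tau+A_i)
\le(1+\tau)\int_{i\tau}^{(i+1)\tau}(|u|+4\tau)\,dt .
\]
By the Cauchy--Schwarz inequality,
$\hat J(p,q)\le(1+\tau)^2(J_{4\tau}(p,q)+5\tau)$.

Both $J_{-\tau}$ and $J_{4\tau}$ are bounded and within $C\tau^\alpha$ of $J$. So
$|\hat J-J|\le C\tau^\alpha$. Choose the largest admissible $\tau$ with
$C\tau^\alpha\le\eta/3$. Algorithm~\ref{alg} assigns each $q$ to a generator that
minimizes $\hat J(p^i,q)$, which gives the two inclusions. It uses
$O(n+|G|^2)=O(n+\tau^{-4d})$ operations.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:tight}}
\emph{Part 1: the channel.} We use the first stage of Peano's curve. The $3^d$ unit
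cubes of $[0,3]^d$ can be ordered so that consecutive cubes share a facet and main
diagonals of the cubes form a path between opposite corners of $[0,3]^d$. For $d=2$
the path is
\[
(0,0),(1,1),(0,2),(1,3),(2,2),(1,1),(2,0),(3,1),(2,2),(3,3).
\]
For $d=3$, follow it forward, backward and forward in the three layers, while the
third coordinate alternates between the bottom and the top of the layer.

For $w>0$ define
\[
H_j=3^{jd}w^{k+1},\qquad g_j=\tfrac13H_j^{1/(k+1)},\qquad
\ell_0=w,\qquad\ell_j=3\ell_{j-1}+2g_j .
\]
Since $d\le k+1$, we have $g_j\le3^{j-1}w\le\ell_{j-1}$ for $j\ge1$. We construct a
closed set $X_j$ in a cube of side $\ell_j$, and a function $f_j:X_j\to[0,H_j]$. The
set contains two opposite corners, its \emph{entry} and \emph{exit}, where $f_j$
equals $0$ and $H_j$, and
\begin{equation}\label{eq:whit}
|f_j(x)-f_j(y)|\le(3|x-y|)^{k+1}\qquad(x,y\in X_j).
\end{equation}
Let $X_0$ consist of the two corners. For $j\ge1$, arrange $3^d$ cubes of side
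$\ell_{j-1}$ in a grid with gaps of width $g_j$, and number them from $0$ in Peano
order. Place in cube $i$ a reflected copy of $X_{j-1}$ whose entry and exit are the
ends of its Peano diagonal. On this copy put $f_j=f_{j-1}+iH_{j-1}$. Join each exit to
the next entry by the axis-parallel segment across the gap, and let $f_j$ be constant
on that segment.

To check~\eqref{eq:whit}, call the cubes and joining segments \emph{pieces}. They are
boxes whose extreme coordinates, on each axis, come from a set with spacing at least
$g_j$. Two disjoint pieces are thus at distance at least $g_j$, and for them
\eqref{eq:whit} follows from $H_j=(3g_j)^{k+1}$. Within one piece it holds by
induction or trivially. Distinct pieces meet only when a segment leaves a cube at a
corner $z$. For $x$ in that cube and $y$ on the segment, $f_j(y)=f_j(z)$ and
$|x-y|\ge|x-z|$, so induction applies again.

For an integer $m\ge1$ we have
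\[
\ell_m=3^mw\Big(1+\frac23\sum_{j=1}^m3^{-j(1-d/(k+1))}\Big).
\]
Choose $w=w_m$ so that $\ell_m=1/2$, and take the least $m$ with $w_m^k\le\delta$. The
ratios $w_{m-1}/w_m$ are bounded, so $w^k\ge c\delta$. If $k>d-1$, then $3^mw\ge c$,
and $H_m\ge cw^{k+1-d}\ge c\delta^{1-(d-1)/k}$. If $k=d-1$, then
$H_m=(3^mw)^d\ge cm^{-d}\ge c/\log^d(1/\delta)$.

Place $X_m$ in $[1/4,3/4]^d$, with entry $p$ and exit $q$. Adding the diagonals of the
smallest cubes to $X_m$ gives a polygonal curve $\Gamma$ from $p$ to $q$. It lies
within distance $w$ of $X_m$.

\emph{Part 2: the flows.} We use Whitney's extension theorem in the following
form~\cite[Ch.~VI, Thm.~4]{St}. If $X$ is closed and $f:X\to\R$ satisfies $|f|\le A$
and $|f(x)-f(y)|\le A|x-y|^{k+1}$, then $f$ has an extension $W$ with
$\|W\|_{k+1}\le CA$ whose derivatives of orders $1,\dots,\bar k+1$ vanish on $X$.
Apply it to $f_m$. After multiplying by a fixed cutoff, we may assume that $W$ is
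supported in $\Omega$. By Taylor's formula, $\|D^iW\|\le Cw^{k+1-i}$ within distance
$3w$ of $\Gamma$, for $1\le i\le\bar k+1$.

Take a smooth function $\chi$ that equals $1$ on $\Gamma$, is supported within
distance $w$ of $\Gamma$, and has $\|D^i\chi\|\le Cw^{-i}$ for $i\le\bar k+1$. The
product rule gives $|\chi\nabla W|\le Cw^k$ and $\|\chi\nabla W\|_k\le C$. Hence, for
a small constant $c_1$, the fields
\[
\tilde v=-c_1\nabla W,\qquad v=(1-\chi)\tilde v
\]
belong to $\F_k$ and differ by at most $w^k\le\delta$.

Since $v=0$ on $\Gamma$, Proposition~\ref{prop:basic}(b) gives $J(p,q)=0$. Along any
path,
\[
|\dot\gamma+c_1\nabla W|^2\ge4c_1\nabla W\cdot\dot\gamma .
\]
So $\tilde J(p,q)\ge4c_1H_m\ge\eta$, if the constant in $\eta$ is small enough.
Finally, a path of duration at most $T$ that has energy $E$ in the flow $v$ has energy
at most $2E+2\delta^2T$ in the flow $\tilde v$. For a path from $p$ to $q$ and
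$T=\eta/(4\delta^2)$, this gives $E\ge\eta/4$.

\end{document}
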